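# Feature Complexity of Multi-pass Stochastic Gradient Descent with Lipschitz Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lei, Hu and Tang (2021) proved fast learning rates for multi-pass stochastic gradient descent (SGD) with kernels and convex losses, and proposed an extension to random features. We determine how far this extension can go for Lipschitz losses. Under their assumptions, with approximation exponent $\alpha$ and capacity exponent $\zeta$, the worst-case cost of using $M$ features is $M^{-2\alpha\gamma/(1+\alpha)}$ up to logarithmic factors. Here $\gamma=1/2$ for plain bounded random features, $\gamma=1-\zeta/4$ for uniformly sampled Nyström features, and $\gamma=1/\zeta$ for optimally weighted square-integrable random features. The upper bounds hold in expectation. The lower bounds hold with constant probability for the classification error of the hinge loss under Massart noise. They cover SGD with any prescribed stepsizes in $[0,1]$ and any prescribed averaging, as well as support vector machines. For the last two schemes they require $M$ to be at most a small fraction of the sample size. In particular, plain random features preserve the fast rates in the worst case only if there are polynomially more features than examples.

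**Keywords:** Stochastic gradient descent, random features, Nyström method, lower bound

## 1. Introduction

### 1.1 Background

Multi-pass SGD in a reproducing kernel Hilbert space (RKHS) can be regularized by its stopping time alone. Lei et al. (2021) showed that this is as effective as the best known guarantees for Tikhonov regularization, even for non-smooth losses. From $n$ examples they obtained the capacity-independent rate $n^{-\alpha/(1+\alpha)}$, and strictly faster rates under capacity and variance assumptions.

The resulting predictor is a kernel expansion over the whole sample. A standard remedy is to replace the kernel by $M$ random features or Nyström features. For least squares with a target in the RKHS, a sublinear number of either kind preserves the optimal rate (Rudi et al., 2015; Rudi and Rosasco, 2017; Carratino et al., 2018).

Lei et al. (2021, Section 7) suggested extending their analysis to random features. For Lipschitz losses, however, the available bounds require many more features than for least squares. To our knowledge, it was not known whether this is necessary under the assumptions that give fast rates. The question is delicate in classification, where a rough approximation of a large-margin predictor already has the correct sign.

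### 1.2 Main Contributions

We prove bounds that match in their dependence on $M$, up to logarithmic factors, for three feature schemes.

- **Plain random features.** With at most $n$ features, the worst-case rate of hinge-loss SGD is no better than $n^{-\alpha/(1+\alpha)}$. The entire gain of the capacity-dependent analysis is lost.
- **Uniform Nyström features.** We improve the known approximation order for Lipschitz losses from $M^{-1/2}$ to $M^{-(1-\zeta/4)}$, and show that the new exponent is sharp. Thus two schemes with the same known guarantees for least squares are polynomially separated for the hinge loss.
- **Weighted random features.** No importance distribution improves the worst-case exponent of leverage scores, even if it depends on the labels.
- **Label noise.** For the hinge loss with plain features, we determine how the required number of features depends on the Bayes risk, whenever that risk exceeds the target accuracy.

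All lower bounds come from one family of finite problems, which depend on $M$. In these problems two features already span a Bayes-optimal classifier. The missing features cause the convex risk to steer the algorithm away from it.

**Organization of the paper.** Section 2 states the results and Section 3 compares them with earlier work. Section 4 constructs the hard problems. Sections 5 and 6 prove the lower and upper bounds, and Section 7 concludes.

## 2. Problem Formulation and Main Results

Let $\mathbf z=\{(x_j,y_j)\}_{j=1}^n$ be drawn independently from a distribution $\rho$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq[-1,1]$. Let $K$ be a Mercer kernel with $K(x,x)\le1$, separable RKHS $\mathcal W$ and feature map $\Phi$. We write $h_{\mathbf w}=\langle\mathbf w,\Phi(\cdot)\rangle$. The covariance operator $\Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)]$ has the same nonzero eigenvalues as the integral operator $L_K$ on $L^2(\rho_{\mathcal X})$.

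The population and empirical risks for a loss $\ell\ge0$ are $\mathcal E$ and $\mathcal E_{\mathbf z}$. Let $h_\rho:\mathcal X\to[-1,1]$ minimize $\mathcal E$ over measurable functions, and put

$$\Gamma(h)=\mathcal E(h)-\mathcal E(h_\rho),\qquad \Gamma_{\mathbf z}(h)=\mathcal E_{\mathbf z}(h)-\mathcal E_{\mathbf z}(h_\rho).$$

We write $\hat h$ for $h$ clipped to $[-1,1]$. The following assumptions are those of Lei et al. (2021) in the Lipschitz case.

**Assumption 1** *The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz, $\sup_y\ell(0,y)<\infty$, and clipping never increases it.*

**Assumption 2** *For some $\alpha\in(0,1]$ and all $\lambda>0$,*
$$\mathcal D(\lambda):=\min_{\mathbf w\in\mathcal W}\{\Gamma(h_{\mathbf w})+\lambda\|\mathbf w\|^2\}\le c_\alpha\lambda^\alpha.$$
*The minimizer is denoted by $\mathbf w_\lambda$.*

**Assumption 3** *For some $\zeta\in(0,2)$ and all $t>0$, we have $d(t):=\operatorname{tr}\Sigma(\Sigma+t)^{-1}\le c_\zeta t^{-\zeta/2}$.*

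**Assumption 4** *For some $\beta\in(0,1]$ and all $h:\mathcal X\to[-1,1]$,*
$$\mathbb E\big[(\ell(h(x),y)-\ell(h_\rho(x),y))^2\big]\le c_\beta\Gamma(h)^\beta.$$

Assumption 3 is equivalent to their covering number assumption (Appendix B). Throughout the paper,

$$p=\frac\zeta2,\qquad \kappa=\frac1{2-\beta+\beta p},\qquad r=\frac{\alpha}{\alpha/\kappa+(1-\alpha)p},\qquad \epsilon_n=\Big(\frac{\log(en)}n\Big)^r .$$

With the full kernel, Corollary 10 of Lei et al. (2021) gives the rate $\widetilde O(n^{-\varrho})$, where $\varrho=\min\{r,2\alpha/(1+\alpha)\}$.

We replace $\Phi$ by a map $\Phi_M$ into a space $\mathcal W_M$ of dimension at most $M$. Two of the three schemes use a representation $K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega)$ with a probability measure $\pi$.

- **(R) Plain random features.** Here $|\psi|\le1$, the $\omega_i$ are independent draws from $\pi$, and $\Phi_M(x)=(\psi(x,\omega_i)/\sqrt M)_{i\le M}$.
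- **(N) Uniform Nyström features.** Here $M\le n$ and $\Phi_M=P_M\Phi$, where $P_M$ is the orthogonal projection onto $\mathcal W_M=\operatorname{span}\{\Phi(x_1),\dots,\Phi(x_M)\}$.
- **(W) Weighted random features.** Here $\psi$ need not be bounded, the $\omega_i$ are independent draws from $q\,d\pi$ for a density $q>0$, and $\Phi_M(x)=(\psi(x,\omega_i)/\sqrt{Mq(\omega_i)})_{i\le M}$.

Their exponents are

$$\gamma_{\rm R}=\frac12,\qquad\gamma_{\rm N}=1-\frac\zeta4,\qquad\gamma_{\rm W}=\frac1\zeta .$$

For $\mathbf v\in\mathcal W_M$ let $h_{\mathbf v}=\langle\mathbf v,\Phi_M(\cdot)\rangle$. SGD starts at $\mathbf w_1=0$, draws independent uniform indices $j_t\in\{1,\dots,n\}$, and uses any subgradient $\ell'$ in the update

$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\ell'(h_{\mathbf w_t}(x_{j_t}),y_{j_t})\Phi_M(x_{j_t}).\tag{2.1}$$

### 2.1 Upper Bounds

Let $\Delta_M=M^{-\gamma}$ for (R) and (N), and $\Delta_M=(\log(eM)/M)^{\gamma}$ for (W).

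**Theorem 1** *Let Assumptions 1–4 hold, and for (W) use the density (6.1). Put $\epsilon=\max\{\epsilon_n,\Delta_M^{2\alpha/(1+\alpha)}\}$. Run (2.1) with*

$$\eta_t=t^{-\theta},\quad\theta\in(1/2,1),\qquad T\asymp\epsilon^{-\frac1{\alpha(1-\theta)}},\qquad\bar{\mathbf w}_T=\frac{\sum_{t\le T}\eta_t\mathbf w_t}{\sum_{t\le T}\eta_t}.\tag{2.2}$$

*Then*
$$\mathbb E\,\Gamma(\hat h_{\bar{\mathbf w}_T})=O\Big(\epsilon_n+\Delta_M^{\frac{2\alpha}{1+\alpha}}\Big).$$

### 2.2 Lower Bounds

Now let $\mathcal Y=\{-1,1\}$ and $\ell(a,y)=(1-ya)_+$. Let $\Gamma_{01}(h)$ be the excess classification error of the rule that predicts $1$ exactly when $h>0$. We call a predictor *admissible* if it has one of the following forms.

1. It is $\sum_{t\le T}\mu_th_{\mathbf w_t}$, where (2.1) is run with $\eta_t\in[0,1]$, and $\mu_t\ge0$, $\sum_t\mu_t=1$. The horizon, stepsizes and weights may depend on $\rho$, the sample and the features, but not on the indices $j_t$.
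2. It is the support vector machine that minimizes $\mathcal E_{\mathbf z}(h_{\mathbf v})+\lambda\|\mathbf v\|^2$ over $\mathcal W_M$, for any possibly data-dependent $\lambda>0$.

**Theorem 2** *Fix $\alpha\in(0,1]$, $\zeta\in(0,2)$ and one of the three schemes. There are $c,C,M_0>0$ such that for every $M\ge M_0$ there exist a distribution $\rho$, a kernel $K$ and, for (R) and (W), a representation of $K$ with the following properties.*

*(a) Assumptions 1–4 hold for every $\beta\in(0,1]$, with absolute constants $c_\alpha,c_\zeta,c_\beta$. The Massart condition $|2\rho(1|x)-1|\ge1/2$ holds.*

*(b) Suppose $n\ge C$ for (R), or $n\ge CM$ for (N) and (W). Then every admissible predictor $h$ satisfies, with probability at least $c$,*
$$\min\{\Gamma(\hat h),\Gamma_{01}(h)\}\ge cM^{-\frac{2\alpha\gamma}{1+\alpha}}.$$

*For (W), the density $q$ may depend arbitrarily on $\rho$ and $\mathbf z$.*

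**Remark 3** *By Theorems 1 and 2, the threshold for preserving the rate $n^{-\varrho}$ is, up to logarithmic factors,*
$$M^*=n^{\frac{\varrho(1+\alpha)}{2\alpha\gamma}}.$$
*Since $p<1$, we have $\varrho>\alpha/(1+\alpha)$. Hence $M^*$ is always superlinear for (R). It is always sublinear for (W). For (N) both cases occur, and when $M^*$ is superlinear, every $M_0\le M\le n/C$ loses a polynomial factor.*

For $\alpha=\beta=1$ the rate is $n^{-2/(2+\zeta)}$. The thresholds then compare as follows with the numbers known to suffice for least squares (Rudi et al., 2015; Rudi and Rosasco, 2017).

| Scheme | Least squares: sufficient | Lipschitz losses: necessary and sufficient |
|---|---|---|
| (R) | $n^{2/(2+\zeta)}$ | $n^{4/(2+\zeta)}$ |
| (N) | $n^{2/(2+\zeta)}$ | $n^{8/((2+\zeta)(4-\zeta))}$ |
| (W) | $n^{\zeta/(2+\zeta)}$ | $n^{2\zeta/(2+\zeta)}$ |

For $\zeta=1$, the last column reads $n^{4/3}$, $n^{8/9}$ and $n^{2/3}$.

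### 2.3 Dependence on Label Noise

Write $\mathcal E^*=\mathcal E(h_\rho)$. For the hinge loss this is twice the Bayes error.

**Theorem 4** *Consider the hinge loss and scheme (R).*

*(a) Let Assumptions 2–4 hold and let $\epsilon\in[\epsilon_n,1]$. If*
$$M\ge4c_\alpha\,\epsilon^{-\frac{1-\alpha}\alpha}\Big(1+\frac{\mathcal E^*}\epsilon\Big)^2\log^2(en),$$
*then SGD with (2.2) satisfies $\mathbb E\,\Gamma(\hat h_{\bar{\mathbf w}_T})=O(\epsilon)$.*

*(b) In Theorem 2 one may prescribe any $\mathcal E^*\in(0,1/200]$. If $n\mathcal E^*\ge C$, the conclusion holds with the lower bound $c(\mathcal E^*/\sqrt M)^{2\alpha/(1+\alpha)}$. The constants do not depend on $\mathcal E^*$.*

**Remark 5** *The two parts match up to logarithmic factors when $\mathcal E^*\ge\epsilon$. For $\alpha=\beta=1$, noiseless labels require only $O(\log^2n)$ features. An arbitrarily small constant Bayes error raises the worst-case requirement to $n^{4/(2+\zeta)}$.*

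## 3. Discussions

### 3.1 Related Work on Random Features

Rahimi and Recht (2008) proved a bound of order $n^{-1/2}+M^{-1/2}$ for Lipschitz losses. Bach (2017) introduced leverage-weighted features and proved nearly matching bounds for approximating an RKHS ball in $L^2$. The approximation steps for (R) and (W) in Theorem 1 are theirs. Sun et al. (2018) and Li et al. (2021) gave further upper bounds for classification, and Wang (2026) studies misspecified and robust learning.

Yashima et al. (2021) showed that the number of features can be independent of the desired classification error. They assume a smooth loss, a strong low-noise condition and a target in the RKHS. Theorem 2 with $\alpha=1$ shows that the analogous statement fails for the hinge loss.

It is known that few features suffice for data separable with a margin (Balcan et al., 2006; Ji and Telgarsky, 2020). Theorem 4 quantifies the transition from this case to noisy labels.

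### 3.2 Related Work on Nyström Features

The closest work is that of Della Vecchia et al. (2024), who treat Lipschitz losses under capacity and variance assumptions. They control the projection error in $L^2$. For uniform sampling this gives the order $M^{-1/2}$ up to logarithms, so their savings come from leverage scores.

We control the error in $L^1$ and obtain $\sqrt{d(1/M)}/M$. Chatalic et al. (2022) obtained this order, up to logarithms, for kernel mean embeddings. Their result bounds the integral of the residual, whereas a Lipschitz loss requires the integral of its absolute value.

### 3.3 Related Work on Lower Bounds

Avron et al. (2017) showed that plain Fourier features miss rare frequencies needed for spectral approximation. Cesa-Bianchi et al. (2015) proved lower bounds for budgeted and low-rank kernel methods. These results do not concern classification under Assumptions 1–4.

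The idea that noisy examples can pull a convex risk minimizer toward a wrong classifier appears in Long and Servedio (2010) and Diakonikolas et al. (2019). Our construction follows this idea. The difference is that the full RKHS contains the Bayes rule of the loss, so the failure is created by feature sampling and has a sharp rate in $M$.

Our lower bounds are worst-case statements, and we do not claim them for a fixed kernel such as the Gaussian. The hard representation for (W) is bounded uniformly in $M$ only when $\zeta\le1$.

## 4. Hard Problems and Basic Idea

### 4.1 Construction

Choose an integer $N\ge1$, a mass $m\in(0,1/100]$ and a slope $s\in(0,N^{-1/2}]$. We make no attempt to optimize constants, and set

$$L=10^{12},\qquad\Delta=ms,\qquad\varepsilon=\Delta^{\frac{2\alpha}{1+\alpha}},\qquad R=\frac{L\varepsilon}\Delta\ge L.$$

We require

$$s\le1/L,\qquad\varepsilon\le1/2000,\qquad N(ms^2)^p\le1.\tag{4.1}$$

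The input space consists of an anchor $\mathsf a$, noisy points $\mathsf b_1,\dots,\mathsf b_N$ and a critical point $\mathsf c$. The table defines $\rho$ and two functions $f_1,f_2$.

| Point | Mass | Probability of $y=1$ | $f_1$ | $f_2$ |
|---|---|---|---|---|
| $\mathsf a$ | $1-m-\varepsilon$ | $1$ | $1$ | $0$ |
| $\mathsf b_i$ | $m/N$ | $3/4$ | $1$ | $s$ |
| $\mathsf c$ | $\varepsilon$ | $1$ | $-1/R$ | $1/R$ |

Let $e_i$ be the indicator of $\mathsf b_i$, and define

$$K=\frac13\Big(f_1\otimes f_1+f_2\otimes f_2+Ns^2\sum_{i=1}^Ne_i\otimes e_i\Big).$$

**Lemma 6** *Under (4.1), this problem satisfies Theorem 2(a). If $h(\mathsf a)\le0$ or $h(\mathsf c)\le0$, then $\min\{\Gamma(\hat h),\Gamma_{01}(h)\}\ge\varepsilon$.*

**Proof** Assumption 1, the Massart condition and $K(x,x)\le1$ are immediate, and $h_\rho\equiv1$. The RKHS norm is

$$\Big\|uf_1+vf_2+\sum_ic_ie_i\Big\|^2=3\Big(u^2+v^2+\frac{\sum_ic_i^2}{Ns^2}\Big).$$

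We have $h_\rho=f_1+(R+1)f_2-s(R+1)\sum_ie_i$, so $\|h_\rho\|^2\le27R^2$. Also $\|f_1\|^2=3$ and $\Gamma(f_1)\le2\varepsilon$. For $\lambda\le1$ it follows that

$$\mathcal D(\lambda)\le3\lambda+27\min\{\varepsilon,\lambda R^2\}\le3\lambda+27\varepsilon^{1-\alpha}R^{2\alpha}\lambda^\alpha\le30L^2\lambda^\alpha,$$

since $\varepsilon^{1-\alpha}R^{2\alpha}=L^{2\alpha}$. For $\lambda>1$ use $\mathcal D(\lambda)\le\mathcal E(0)=1$.

The operator $L_K$ is the sum of an operator of rank two and one of norm at most $ms^2$. Thus two eigenvalues are at most $1$, and the other $N$ are at most $ms^2$. Since $\sigma/(\sigma+t)\le(\sigma/t)^p$, condition (4.1) gives $d(t)\le3t^{-p}$.

For $|h|\le1$ the excess loss is $y(1-h(x))$. Its square is at most $2(1-h(x))$, and its conditional mean is at least $(1-h(x))/2$. Its second moment is therefore at most $4\Gamma(h)\le8\Gamma(h)^\beta$.

Finally, $\mathsf a$ and $\mathsf c$ have mass at least $\varepsilon$ and deterministic label $1$. Both excess risks are pointwise nonnegative, which proves the last claim. ■

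### 4.2 Challenge and Novelty of the Analysis

The function $f_1+(R+1)f_2$ is at least $1$ everywhere, so its clipped version equals $h_\rho$. A lower bound based on what the features can represent is therefore unavailable. The same function, however, overshoots the margin at the noisy points. If most of the $e_i$ are missing, the hinge loss of this overshoot outweighs the benefit of classifying $\mathsf c$ correctly.

SGD with large steps or early stopping need not approach the minimizer of the hinge risk. We handle this with one linear functional that has negative drift whenever it is positive. This controls every iterate, and hence every prescribed average.

For the Nyström upper bound, the useful observation is that the projection residual vanishes at the sampled centers. Its $L^1$ norm is therefore itself an empirical deviation, which can be localized by its small $L^2$ norm.

## 5. Analysis of Lower Bounds

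Let $K_M(x,x')=\langle\Phi_M(x),\Phi_M(x')\rangle$. We call the sample and the features *unfavorable* if the following conditions hold for some $I\subseteq\{1,\dots,N\}$.

**(U1)** The kernel has the form
$$K_M=k_1f_1\otimes f_1+k_2f_2\otimes f_2+\sum_{i\in I}k_i'e_i\otimes e_i,$$
with $k_1\in\{0\}\cup[1/300,1]$ and $k_2\in[0,1]$.

**(U2)** The fraction of the sample at $\mathsf c$ is at most $50\varepsilon$, and the fraction at noisy points is at most $2m$. The fraction at $\{\mathsf b_i:i\in I\}$ is at most $m/40$. The fraction at $\{\mathsf b_i:i\notin I\}$ with label $-1$ is at least $m/5$.

Under (U2), at least $95\%$ of the sample lies at $\mathsf a$. In Sections 5.1 and 5.2 we condition on an unfavorable outcome.

### 5.1 Estimation of Drift

Define $\phi=f_2-4\Delta f_1$. Its values satisfy

$$\phi(\mathsf a)=-4\Delta,\qquad s/2\le\phi(\mathsf b_i)\le s,\qquad0\le\phi(\mathsf c)\le2/R.$$

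The examples at $\mathsf c$ contribute at most $100\varepsilon/R=100\Delta/L\le\Delta/40$ to the empirical mean of $|\phi|$. Consequently,

$$\|\phi\|_\infty\le\frac2L,\qquad\frac1n\sum_j|\phi(x_j)|\le7\Delta.\tag{5.1}$$

**Lemma 7** *Let $h=uf_1+vf_2+\sum_{i\in I}c_ie_i$ and $g_j=-\ell'(h(x_j),y_j)$. If $u<1$ or $v>0$, then*
$$F:=\frac1n\sum_jg_j\phi(x_j)\le-\frac\Delta{20}.$$

**Proof** We always have $|g_j|\le1$. If $u<1$, then $g_j=1$ at the anchor, so

$$F\le-0.95\cdot4\Delta+2\Delta+\Delta/40\le-\Delta/20.$$

Otherwise $u\ge1$ and $v>0$. The anchor contributes a nonpositive amount, because $g_j\ge0$ there. For $i\notin I$ we have $h(\mathsf b_i)=u+sv>1$. At these points $g_j=0$ for label $1$, and $g_j=-1$ for label $-1$. Thus

$$F\le-\frac s2\cdot\frac m5+s\cdot\frac m{40}+\frac\Delta{40}=-\frac\Delta{20}.\qquad■$$

### 5.2 Estimation of Iterates

**Lemma 8** *Every admissible predictor satisfies $h(\mathsf a)\le0$ or $h(\mathsf c)\le0$ with conditional probability at least $1/8000$.*

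**Proof** If $k_1=0$, then $h(\mathsf a)=0$. Assume $k_1\ge1/300$. For $h$ as in Lemma 7, define

$$\Psi=v-\vartheta u,\qquad\vartheta=4\Delta k_2/k_1\in[0,1/2].$$

If $\Psi>0$, then $u<1$ or $v>0$, so Lemma 7 applies. Moreover,

$$h(\mathsf a)=u,\qquad Rh(\mathsf c)=\Psi-(1-\vartheta)u.\tag{5.2}$$

*Support vector machines.* The optimality condition gives $h=(2\lambda n)^{-1}\sum_jg_jK_M(x_j,\cdot)$ for suitable subgradients. Hence $\Psi=k_2F/(2\lambda)$, and Lemma 7 excludes $\Psi>0$. The claim follows from (5.2).

*An upper bound on $\Psi_t$ for SGD.* The update adds $\eta_tg_{j_t}K_M(x_{j_t},\cdot)$ to the predictor. Thus $u_1=\Psi_1=0$ and

$$u_{t+1}=u_t+\eta_tk_1g_{j_t}f_1(x_{j_t}),\qquad\Psi_{t+1}=\Psi_t+\eta_tk_2g_{j_t}\phi(x_{j_t}).$$

We use an exponential drift argument in the style of Hajek (1982). Put

$$\xi=L/560,\qquad a_t=\xi\eta_tk_2\Delta\le1,\qquad X_t=\xi(\Psi_{t+1}-\Psi_t),$$

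and let $\mathbb E_t$ denote expectation over $j_t$. By (5.1), $|X_t|\le1/280$ and $\mathbb E_t|X_t|\le7a_t$, so $\mathbb E_tX_t^2\le a_t/40$. If $\Psi_t>0$, we also have $\mathbb E_tX_t\le-a_t/20$.

Apply $e^x\le1+x+x^2$ for $|x|\le1$, and use $e^{\xi\Psi_t}\le1$ when $\Psi_t\le0$. In both cases,

$$\mathbb E_te^{\xi\Psi_{t+1}}\le(1-a_t/40)e^{\xi\Psi_t}+8a_t.$$

Induction gives $\mathbb Ee^{\xi\Psi_t}\le320$. By Jensen's inequality, $\mathbb E(\Psi_t)_+\le\xi^{-1}\log321\le4000/L$.

Let $S_t=\sum_{k<t}\eta_k$ and $\tau_t=\min\{1,S_t\}$. Since also $|\Psi_t|\le2S_t/L$, we obtain

$$\mathbb E(\Psi_t)_+\le4000\,\tau_t/L.\tag{5.3}$$

*A lower bound on $u_t$.* Put $b_t=\eta_tk_1\le1$. An anchor step never decreases $u_t$, and it adds $b_t$ if $u_t<1$. All other steps together have probability at most $0.05$ and subtract at most $b_t$. For $b\in[0,1]$ we have $e^b\le1+2b$ and $e^{-b}\le1-0.6b$. Therefore

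$$\mathbb E_te^{-u_{t+1}}\le e^{-u_t}\big(1+0.1b_t-0.5b_t\mathbb I_{\{u_t<1\}}\big)\le(1-0.4b_t)e^{-u_t}+0.2b_t,$$

where the second step uses $e^{-u}\mathbb I_{\{u<1\}}\ge e^{-u}-e^{-1}$. Iterating gives

$$\mathbb E[1-e^{-u_t}]\ge\tfrac12\big(1-e^{-0.4k_1S_t}\big)\ge\tau_t/2000.\tag{5.4}$$

*Averaging.* Let bars denote averages with the weights $\mu_t$. If $\bar\tau=0$, the output is zero and the claim holds. Otherwise put $Z=\sum_t\mu_t(1-e^{-u_t})$.

Since $u_t\le S_t$, we have $Z\le\min\{\bar\tau,\bar u\}$. Hence (5.4) implies

$$\Pr\{\bar u>\bar\tau/4000\}\ge\Pr\{Z>\bar\tau/4000\}\ge1/4000.$$

By (5.3) and Markov's inequality,

$$\Pr\{\bar\Psi>\bar\tau/8000\}\le3.2\cdot10^7/L\le1/8000.$$

With probability at least $1/8000$, we thus have $\bar u>0$ and $\bar\Psi<\bar u/2$. Then $h(\mathsf c)<0$ by (5.2). ■

### 5.3 Estimation of Learning Rates

**Proof of Theorems 2 and 4(b)** We choose the parameters as follows.

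| Scheme | $N$ | $m$ | $s$ | Order of $\Delta$ |
|---|---|---|---|---|
| (R) | $1$ | $1/100$ | $1/(20\sqrt M)$ | $M^{-1/2}$ |
| (N) | $\lfloor M^p\rfloor$ | $N/(2000M)$ | $N^{-1/2}$ | $M^{-(1-\zeta/4)}$ |
| (W) | $2\cdot10^6M$ | $1/100$ | $N^{-1/\zeta}$ | $M^{-1/\zeta}$ |

The Bayes risk of the construction is $m/2$. For Theorem 4(b), we use the first row with $m=2\mathcal E^*$. In all cases (4.1) holds for large $M$, and the hypotheses on $n$ give $nm\ge10^4$ for suitable $C$ and $M_0$.

By Lemmas 6 and 8, it suffices to show that an unfavorable outcome has probability at least $1/8$.

*Representations.* For (R) and (W), the measure $\pi$ selects $f_1$ and $f_2$ with probability $1/3$ each. For (R), it selects $e_1$ with probability $s^2/3$ and the zero function otherwise. For (W), it selects each $Nse_i$ with probability $1/(3N)$.

Let $I$ index the indicator features that are drawn. For (N), let $I$ index the noisy points among the centers $x_1,\dots,x_M$.

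*Condition (U1).* For (R) and (W), condition on the sample. Both $k_1$ and $k_2$ have mean $1/3$, so both are at most $1$ with probability at least $1/3$. Moreover, $k_1=B/(3\mathbb EB)$ for a binomial variable $B$.

If $\mathbb EB\le100$, every nonzero value of $k_1$ is at least $1/300$. Otherwise Chebyshev's inequality gives $\Pr\{k_1<1/6\}\le0.04$. Thus (U1) has probability at least $1/4$.

For (N), we have $M\varepsilon\ge M\Delta=\sqrt N/2000\to\infty$. For large $M$, both $\mathsf a$ and $\mathsf c$ are therefore centers with probability at least $1/4$. On this event, $P_M$ projects onto the span of the mutually orthogonal functions $f_1,f_2$ and $e_i$, $i\in I$. Hence (U1) holds with $k_1=k_2=1/3$.

*Condition (U2).* Let $\hat m_I$ be the fraction of the sample at $\{\mathsf b_i:i\in I\}$. We claim that $\mathbb E\hat m_I\le m/1000$.

- For (R), independence gives $\mathbb E\hat m_I\le mMs^2/3=m/1200$.
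- For (N), separating the first $M$ examples from the others gives $\mathbb E\hat m_I\le m(M/n+Mm/N)$. This proves the claim for $n\ge2000M$.
- For (W), let $\hat m_i$ be the fraction at $\mathsf b_i$. Since $|I|\le M$, the Cauchy–Schwarz inequality gives
$$\mathbb E\hat m_I\le\Big(M\sum_i\mathbb E\hat m_i^2\Big)^{1/2}\le\Big(\frac{Mm^2}N+\frac{Mm}n\Big)^{1/2}.$$
This proves the claim for $n\ge100N$.

By Markov's inequality, $\hat m_I>m/40$ has probability at most $0.04$. The bound at $\mathsf c$ fails with probability at most $0.02$.

By Chebyshev's inequality, the fraction at noisy points exceeds $2m$ with probability at most $1/(nm)$. The fraction of negative labels is below $m/4-m/40$ with probability at most $400/(nm)$.

Outside these four events (U2) holds, because $m/4-m/40-m/40=m/5$. Their total probability is at most $0.11$, and $1/4-0.11\ge1/8$. ■

## 6. Analysis of Upper Bounds

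In this section, $C$ denotes constants that depend only on the constants and exponents in the assumptions and in (2.2).

### 6.1 Estimation of Feature Errors

**Lemma 9** *For every fixed $\mathbf w\in\mathcal W$ and each scheme, there is a random $\mathbf v\in\mathcal W_M$, independent of the SGD indices, such that*
$$\mathbb E\|\mathbf v\|^2\le4\|\mathbf w\|^2,\qquad\mathbb E\,\frac1n\sum_j|h_{\mathbf v}(x_j)-h_{\mathbf w}(x_j)|\le C\Delta_M\|\mathbf w\|.$$

**Proof** *Scheme (N).* Extend the inputs to an infinite independent sequence, and let $\mathbf r_k=\mathbf w-P_k\mathbf w$. Since $\mathbf r_{k+1}$ is orthogonal to $\Phi(x_{k+1})$,

$$h_{\mathbf r_k}(x_{k+1})^2=\langle\mathbf r_k-\mathbf r_{k+1},\Phi(x_{k+1})\rangle^2\le\|\mathbf r_k-\mathbf r_{k+1}\|^2=\|\mathbf r_k\|^2-\|\mathbf r_{k+1}\|^2.$$

Taking expectations and summing gives $\sum_k\mathbb E\langle\mathbf r_k,\Sigma\mathbf r_k\rangle\le\|\mathbf w\|^2$. Some deterministic $k\in[M/2,M]$ therefore satisfies $\mathbb E\langle\mathbf r_k,\Sigma\mathbf r_k\rangle\le2\|\mathbf w\|^2/M$. With $\|\mathbf f\|_*^2=\langle\mathbf f,(\Sigma+1/M)\mathbf f\rangle$, we get

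$$\mathbb E\|\mathbf r_k\|_*^2\le3\|\mathbf w\|^2/M.$$

Define

$$Z=\sup_{\|\mathbf f\|_*\le1}\Big|\|h_{\mathbf f}\|_{L^1(\rho_{\mathcal X})}-\frac1k\sum_{j\le k}|h_{\mathbf f}(x_j)|\Big|.$$

Lemma A.3, with independent random signs $\sigma_j$, yields

$$\mathbb EZ^2\le16\,\mathbb E\Big\|\frac1k\sum_{j\le k}\sigma_j(\Sigma+1/M)^{-1/2}\Phi(x_j)\Big\|^2=\frac{16\,d(1/M)}k.$$

The function $h_{\mathbf r_k}$ vanishes at $x_1,\dots,x_k$, so its $L^1$ norm is at most $Z\|\mathbf r_k\|_*$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|h_{\mathbf r_k}\|_{L^1(\rho_{\mathcal X})}\le\frac{10\sqrt{d(1/M)}}M\|\mathbf w\|\le10\sqrt{c_\zeta}\,M^{-(1-\zeta/4)}\|\mathbf w\|.$$

Take $\mathbf v=P_k\mathbf w$. The error at $x_j$ is zero for $j\le k$, and $x_j$ is independent of $\mathbf r_k$ for $j>k$. This proves the claim.

*Scheme (R).* Write $h_{\mathbf w}=\int G(\omega)\psi(\cdot,\omega)\,d\pi(\omega)$ with $\|G\|_{L^2(\pi)}=\|\mathbf w\|$, and take $\mathbf v=(G(\omega_i)/\sqrt M)_i$. Then $\mathbb E\|\mathbf v\|^2=\|\mathbf w\|^2$. For each $x$, the variable $h_{\mathbf v}(x)$ has mean $h_{\mathbf w}(x)$ and variance at most $\|\mathbf w\|^2/M$.

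*Scheme (W).* Let $t=(C_0\log(eM)/M)^{2/\zeta}$ for a large constant $C_0$, and set

$$q(\omega)=\frac12+\frac{\langle\psi(\cdot,\omega),(L_K+t)^{-1}\psi(\cdot,\omega)\rangle_{L^2(\rho_{\mathcal X})}}{2d(t)}.\tag{6.1}$$

If $t\ge1$, take $\mathbf v=0$. Otherwise apply Lemma A.2 with $\delta=\sqrt t$. Its condition on $M$ holds for large $C_0$, because $d_q\le2d(t)\le2c_\zeta M/(C_0\log(eM))$.

Use the vector from that lemma on its event, and $\mathbf v=0$ elsewhere. The expected $L^1$ error is at most $3\sqrt t\|\mathbf w\|$, and $\mathbf v$ is independent of the sample. ■

### 6.2 Estimation of Norms and Risks

Following the idea of Lei et al. (2021), we control the norms of the iterates by inserting a uniform deviation bound into the SGD recursion.

**Lemma 10** *Let $\epsilon\in[\epsilon_n,1]$ and $\lambda=\epsilon^{1/\alpha}$, and use (2.2). For (W), use the density (6.1). Every square-integrable random $\mathbf v\in\mathcal W_M$ that is independent of the SGD indices satisfies*
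$$\mathbb E\,\Gamma(\hat h_{\bar{\mathbf w}_T})\le C\big(\epsilon+(\mathbb E\Gamma_{\mathbf z}(h_{\mathbf v}))_++\lambda\mathbb E\|\mathbf v\|^2\big).$$

**Proof** Put $S=\sum_{t\le T}\eta_t$ and $\lambda'=1/(8S)\asymp\lambda$. Define

$$\Xi=\sup_{\mathbf u}\Big(\tfrac12\Gamma(\hat h_{\mathbf u})-\Gamma_{\mathbf z}(\hat h_{\mathbf u})-\lambda'\|\mathbf u\|^2\Big)_+.$$

The supremum is over $\mathcal W_M$ for (R) and (W), and over all of $\mathcal W$ for (N). In each case the function class is independent of the sample.

*Uniform deviation.* Condition on this class. By Lemma B.2, the clipped excess losses over a ball of radius $2^k$ have expected entropy at most $H2^{k\zeta}\nu^{-\zeta}$ at scale $\nu$. Here $H\ge1$ and $\mathbb EH\le C\log(en)$.

Apply (A.1) for all $k\ge0$, with failure probabilities $2^{-k-1}\delta$. With probability at least $1-\delta$, every $\mathbf u$ satisfies

$$\tfrac12\Gamma(\hat h_{\mathbf u})-\Gamma_{\mathbf z}(\hat h_{\mathbf u})\le C\Big(\frac{H(1+\|\mathbf u\|^2)^p}n\Big)^\kappa+C\Big(\frac{\log(1/\delta)}n\Big)^\kappa.$$

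Let $\chi=(1/\kappa-p)^{-1}\le1$. By Young's inequality, the first term on the right is at most $\lambda'(1+\|\mathbf u\|^2)+C(H\lambda^{-p}/n)^\chi$. Integrating the tail and applying Jensen's inequality to $H$ gives

$$\mathbb E\Xi\le C\Big(\lambda+\big(\lambda^{-p}\log(en)/n\big)^\chi+n^{-\kappa}\Big)\le C\epsilon.\tag{6.2}$$

The last step uses $r\le\kappa$ and $\log(en)/n\le\epsilon^{1/r}=\lambda^{\alpha/\chi+p}$.

*Norms.* In all three schemes, $\mathbb E\|\Phi_M(x_{j_t})\|^2\le1$. Convexity therefore gives

$$\mathbb E\|\mathbf w_{t+1}-\mathbf v\|^2\le\mathbb E\|\mathbf w_t-\mathbf v\|^2+2\eta_t\mathbb E[\Gamma_{\mathbf z}(h_{\mathbf v})-\Gamma_{\mathbf z}(h_{\mathbf w_t})]+\eta_t^2.\tag{6.3}$$

Since clipping does not increase the loss, $-\Gamma_{\mathbf z}(h_{\mathbf w_t})\le\Xi+\lambda'\|\mathbf w_t\|^2$. Put

$$V=\mathbb E\|\mathbf v\|^2,\qquad U=\max_{t\le T+1}\mathbb E\|\mathbf w_t-\mathbf v\|^2<\infty,\qquad Q=(\mathbb E\Gamma_{\mathbf z}(h_{\mathbf v}))_++\mathbb E\Xi.$$

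Summing (6.3) gives $U\le V+2SQ+(U+V)/2+C$. Hence $\mathbb E\|\bar{\mathbf w}_T\|^2\le C(V+SQ+1)$.

*Risks.* Summing (6.3) once more and using convexity gives

$$\mathbb E\Gamma_{\mathbf z}(h_{\bar{\mathbf w}_T})\le\mathbb E\Gamma_{\mathbf z}(h_{\mathbf v})+\frac{V+C}{2S}.$$

By the definition of $\Xi$,

$$\tfrac12\mathbb E\Gamma(\hat h_{\bar{\mathbf w}_T})\le\mathbb E\Gamma_{\mathbf z}(h_{\bar{\mathbf w}_T})+\mathbb E\Xi+\lambda'\mathbb E\|\bar{\mathbf w}_T\|^2\le C(Q+\lambda V+\lambda).$$

The claim follows from (6.2). ■

### 6.3 Estimation of Learning Rates

**Proof of Theorem 1** Let $\lambda=\epsilon^{1/\alpha}$. Assumption 2 gives $\Gamma(h_{\mathbf w_\lambda})\le c_\alpha\epsilon$ and $\|\mathbf w_\lambda\|^2\le c_\alpha\lambda^{\alpha-1}$. Apply Lemma 9 to $\mathbf w_\lambda$. Then $\lambda\mathbb E\|\mathbf v\|^2\le C\epsilon$, and the Lipschitz property gives

$$\mathbb E\Gamma_{\mathbf z}(h_{\mathbf v})\le c_\alpha\epsilon+C\Delta_M\epsilon^{-\frac{1-\alpha}{2\alpha}}\le C\epsilon.$$

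Lemma 10 completes the proof. ■

**Proof of Theorem 4(a)** Let $\lambda=\epsilon^{1/\alpha}$, $B^2=c_\alpha\lambda^{\alpha-1}$, $\sigma=B/\sqrt M$ and $\delta=\sigma\log(en)$. The hypothesis on $M$ implies $\delta\le1/2$ and $2\delta\mathcal E^*\le\epsilon$.

Represent $h_{\mathbf w_\lambda}$ by $G$ as in Lemma 9. Set $\tilde G=G\,\mathbb I_{\{|G|\le B\sqrt M\}}$ and $\mathbf v=(\tilde G(\omega_i)/\sqrt M)_i$. For every $x$,

$$|\mathbb Eh_{\mathbf v}(x)-h_{\mathbf w_\lambda}(x)|\le\frac{\int G^2d\pi}{B\sqrt M}\le\sigma.$$

The variable $h_{\mathbf v}(x)/\sigma$ is a sum of independent terms bounded by $1$, whose second moments sum to at most $1$. Put $D=y(h_{\mathbf w_\lambda}(x)-h_{\mathbf v}(x))$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives $\mathbb Ee^{D/\sigma}\le e^2$. Hence

$$\mathbb E(D-\delta)_+\le\sigma\,\mathbb Ee^{(D-\delta)/\sigma}\le e\sigma/n.$$

Now rescale to $\mathbf v'=\mathbf v/(1-\delta)$. Then

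$$(1-yh_{\mathbf v'}(x))_+\le(1+2\delta)\big[(1-yh_{\mathbf w_\lambda}(x))_++(D-\delta)_+\big].$$

Since $\mathbf v'$ is independent of the sample,

$$\mathbb E\Gamma_{\mathbf z}(h_{\mathbf v'})\le2c_\alpha\epsilon+2\delta\mathcal E^*+e/n\le C\epsilon.$$

Also $\lambda\mathbb E\|\mathbf v'\|^2\le4c_\alpha\epsilon$. Lemma 10 completes the proof. ■

## 7. Conclusions

For Lipschitz losses, the fast rates of multi-pass SGD survive feature approximation at a cost that depends sharply on how the features are sampled. In the worst case, plain random features must outnumber the examples. Uniform Nyström sampling is polynomially more economical, and leverage scores give the best exponent among importance distributions. It remains open whether the same thresholds are attained by a fixed standard kernel, and whether a general label-independent subspace can do better for the hinge loss.

## Appendix A. Concentration Inequalities

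Let $\mathcal N_2(\nu,\mathcal F)$ denote the covering number of $\mathcal F$ at scale $\nu$ in the empirical $L^2$ norm.

**Lemma A.1** (Wu et al., 2007; in the form of Lemmas 24 and 25 of Lei et al., 2021) *Suppose every $f\in\mathcal F$ satisfies $|f|\le B$ and $\mathbb Ef^2\le c_\beta(\mathbb Ef)^\beta$. Suppose $\mathbb E\log\mathcal N_2(\nu,\mathcal F)\le a\nu^{-\zeta}$ for all $\nu>0$, where $a\ge1$. Put $l=\log(1/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\frac12\mathbb Ef-\frac1n\sum_jf(z_j)\le C\Big[\Big(\frac an\Big)^\kappa+\Big(\frac an\Big)^{\frac2{2+\zeta}}+\Big(\frac ln\Big)^{\frac1{2-\beta}}+\frac ln\Big],$$
*where $C$ depends only on $B,c_\beta,\beta,\zeta$.*

The left side is at most $2B$, and all four exponents are at least $\kappa$. The bound therefore simplifies to

$$\frac12\mathbb Ef-\frac1n\sum_jf(z_j)\le C\Big(\frac{a+\log(1/\delta)}n\Big)^\kappa.\tag{A.1}$$

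**Lemma A.2** (Bach, 2017, Proposition 1) *In scheme (W) with a fixed density $q$, let*
$$d_q=\sup_\omega q(\omega)^{-1}\langle\psi(\cdot,\omega),(L_K+t)^{-1}\psi(\cdot,\omega)\rangle_{L^2(\rho_{\mathcal X})}.$$
*Suppose $M\ge5d_q\log(16d_q/\delta)$. With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ has a $\mathbf v\in\mathcal W_M$ with $\|\mathbf v\|\le2\|\mathbf w\|$ and $\|h_{\mathbf v}-h_{\mathbf w}\|_{L^2(\rho_{\mathcal X})}\le2\sqrt t\|\mathbf w\|$.*

**Lemma A.3** (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) *For independent, identically distributed $x_j$ and independent random signs $\sigma_j$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\mathbb E|f|-\frac1k\sum_{j\le k}|f(x_j)|\Big|^2\le16\,\mathbb E\sup_{f\in\mathcal F}\Big|\frac1k\sum_{j\le k}\sigma_jf(x_j)\Big|^2.$$

## Appendix B. Proofs of Capacity Estimates

Let $\mathcal H_1$ be the unit ball of the RKHS of a kernel. Let $\hat\sigma_i$ be the eigenvalues of its Gram matrix divided by $n$, and put $\hat d(t)=\sum_i\hat\sigma_i/(\hat\sigma_i+t)$.

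**Lemma B.1** *For all $\nu>0$,*
$$\#\{i:\hat\sigma_i\ge4\nu^2\}\log2\le\log\mathcal N_2(\nu,\mathcal H_1)\le\frac12\sum_i\log\Big(1+\frac{36\hat\sigma_i}{\nu^2}\Big).$$

**Proof** In the empirical norm, $\mathcal H_1$ is an ellipsoid with semi-axes $\sqrt{\hat\sigma_i}$. The first inequality follows by comparing volumes along the semi-axes of length at least $2\nu$.

For the second, discard the semi-axes of length at most $\nu/2$, at a cost of at most $\nu/2$. Take a maximal $\nu/2$-separated subset of the remaining ellipsoid $E$. The balls of radius $\nu/4$ around its points are disjoint and lie in $\frac32E$. Their number is at most the product of $6\sqrt{\hat\sigma_i}/\nu$ over the remaining axes. ■

The map $A\mapsto\operatorname{tr}A(A+t)^{-1}$ is concave on positive operators. For the kernel $K$, Jensen's inequality thus gives $\mathbb E\hat d(t)\le d(t)$.

The upper bound in Lemma B.1 equals $\frac12\int_{\nu^2/36}^\infty\hat d(t)\,dt/t$. Assumption 3 therefore implies $\mathbb E\log\mathcal N_2(\nu,\mathcal H_1)\le C\nu^{-\zeta}$ for all $n$, which is the capacity assumption of Lei et al. (2021).

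Conversely, suppose their assumption holds for all $n$. The lower bound in Lemma B.1, convergence of the empirical covariance and Fatou's lemma show that $\Sigma$ has $O(\nu^{-\zeta})$ eigenvalues above $4\nu^2$. Since $\zeta<2$, this implies Assumption 3.

**Lemma B.2** *Let Assumption 3 hold. Consider $K$, or the kernel $K_M$ of (R) or (W) with a fixed density. There is $H\ge1$, independent of the sample, such that*
$$\mathbb EH\le C\log(en),\qquad\mathbb E_{\mathbf z}\log\mathcal N_2(\nu,\mathcal H_1)\le H\nu^{-\zeta}\quad\text{for all }\nu>0.$$

**Proof** By Lemma B.1 and $\log(1+x)\le x^p/p$, we may take $H=1+C\,\mathbb E_{\mathbf z}\sum_i\hat\sigma_i^p$.

The Gram matrix of $K_M$ is unbiased for that of $K$. Applying Jensen's inequality first over the features and then over the sample gives

$$\mathbb E\hat d(t)\le\min\{n,d(t)\}\le\min\{n,c_\zeta t^{-p},t^{-1}\}.$$

Since $\sigma^p=c_p\int_0^\infty t^{p-1}\sigma(\sigma+t)^{-1}dt$ for a constant $c_p$, we conclude that

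$$\mathbb E\sum_i\hat\sigma_i^p\le c_p\int_0^\infty t^{p-1}\min\{n,c_\zeta t^{-p},t^{-1}\}\,dt\le C\log(en).\qquad■$$
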